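# The Price of Total Amnesia: Learning Probabilistic Automata That Reset Their Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ron, Singer and Tishby showed that probabilistic suffix automata can be learned in polynomial time. A state of such an automaton is labeled by a suffix of the text generated so far, and no label may be a suffix of another. We drop the second requirement and study *reset automata*, which at every step either append the new symbol to their memory or erase the memory altogether. We prove that if noisy linear equations are hard over infinitely many prime fields, then reset automata cannot be learned in polynomial time by any hypothesis whose probabilities are efficiently computable. This holds even for binary automata whose next symbol probabilities lie in $[0.49,0.51]$ and whose output is a Huffman-coded memoryless source. Without any assumption, we show that substring probabilities known to inverse polynomial accuracy do not suffice to learn such automata. We also show that the lower bound cannot be made exponential: reset automata whose next symbol probabilities are bounded away from 1 can be learned in quasi-polynomial time.

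## 1. Introduction

A machine that generates text with little memory must decide what to forget. The Probabilistic Suffix Automata (PSA) of Ron, Singer and Tishby [18] remember a suffix of the text, whose length varies with the context. The main theorem of [18] is that a PSA with $n$ states can be learned in polynomial time to within $\epsilon$ KL-divergence per symbol. For general probabilistic automata this is believed to be impossible [15].

The definition of a PSA makes two requirements. First, the memory is a suffix of the text, updated by appending the new symbol and dropping old ones. Second, the set of possible memories is *suffix free*. The first requirement expresses the idea of variable memory. The second looks like a device for making the transition function well defined, and it excludes some very simple sources. It is natural to ask whether the theorem needs it.

Consider an automaton that, whenever it forgets anything, forgets everything. We call it a *reset automaton*. Its output is a sequence of independent words from a prefix code, written without separators. If every word ends with a blank that appears nowhere else, the source is a PSA. A Huffman-coded file has no blanks, and in general it is not a PSA.

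The usual hardness construction does not apply to these sources. It carries a position counter and a parity bit across a long stretch of text, whereas a reset automaton carries nothing from one word to the next. We show that a secret can be hidden in the *positions* of the word boundaries instead.

Call a binary reset automaton *balanced* if its next symbol probabilities lie in $[0.49,0.51]$ and its words form a Huffman code for their own distribution. We prove the following.

- **Hardness (Theorem 1).** Assume that for infinitely many primes $p$, noisy linear equations over $\mathbb F_p$ cannot be distinguished from random ones in polynomial time. Then balanced reset automata cannot be learned in polynomial time. Under a slightly superpolynomial form of the assumption, with slowly growing $p$, they cannot be learned in time $(n/\epsilon)^{o(\log\log n)}$.
- **An unconditional example (Theorem 2).** There are balanced reset automata under which every string has its fair-coin probability up to an additive $n^{-\Omega(\log\log n)}$, and yet no hypothesis is $n^{-4}$-good for both the automaton and the coin. For a PSA, in contrast, inverse polynomial accuracy in these probabilities is all that the algorithm of [18] needs.
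- **A learning algorithm (Theorem 3).** Reset automata whose next symbol probabilities are bounded away from 1 can be learned in time $\exp(O(\log^6(n|\Sigma|/\epsilon)))$. The time is also quasi-polynomial for arbitrary probabilities if the memory length is polylogarithmic.

Thus, for balanced automata, the theorem of [18] extends in quasi-polynomial time and, under the stated assumption, not in polynomial time. We do not close the gap between the two bounds. We also leave open whether quasi-polynomial time suffices for reset automata with long words of low entropy.

### 1.1. Related Work

Kearns et al. [15] reduced noisy parity to learning probabilistic automata. Sharan et al. [19] and Han, Jiang and Wu [11] give related lower bounds for Hidden Markov Models. These constructions use memory that persists across many symbols. The general upper bound in [19] is $|\Sigma|^{O(\log n/\epsilon)}$, which is exponential in $1/\epsilon$. Polynomial algorithms are known given a fixed starting state and distinguishable states [7], well-conditioned observation matrices [12], or conditional queries [16]. Theorem 3 assumes none of these.

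Gillman, Mohtashemi and Rivest [10] showed that a Huffman-coded file can be ambiguous, so that the code cannot be recovered. Fraenkel and Klein [9] proved that guessing a prefix code is NP-complete, and Kastreva et al. [14] proved that choosing a vocabulary under the unigram likelihood is hard to approximate. These results concern recovering or optimizing a dictionary. They do not rule out predicting the output of a source with some other hypothesis, which is the task considered here.

Several tools are borrowed. Our hard automata are truncated group codes [5]. The reduction absorbs linear functions of the secret into a noisy equation, as in [2]. As in [8], the hard instance is chosen after the exponent of the learner is known. The algorithm uses the fact that prefix decoders have short strings of low rank [4], and that an observer of a deterministic source synchronizes with it asymptotically [20]. It also uses backward induction in the manner of [3], and a determinant argument familiar from linear bandits [1].

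### 1.2. Overview of the Paper

Section 2 defines the automata and Section 3 the learning model. Section 4 describes the hard automata, and Section 5 derives the lower bounds. Section 6 presents the learning algorithm, and Section 7 analyzes it. The technical lemmas are proved in Appendices A and B.

## 2. Preliminaries

### 2.1. Basic Definitions and Notations

The alphabet $\Sigma$ has at least two symbols, and $\mathsf e$ is the empty string. For a distribution $P$ on infinite strings, $P(x)$ is the probability of the prefix $x$, and $P^N$ is the distribution of the first $N$ symbols. The *fair coin* is the uniform distribution on binary strings.

We write $\log$ for $\log_2$, and measure $D_{KL}$ and mutual information in nats. Variation distance is half the $L_1$ distance. Pinsker's inequality states that $\|P-P'\|_1^2\le 2D_{KL}[P\|P']$.

### 2.2. Suffix Automata and Reset Automata

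A probabilistic finite automaton $M=(Q,\Sigma,\tau,\gamma,\pi)$ in state $v$ generates the symbol $\sigma$ with probability $\gamma(v,\sigma)$ and moves to $\tau(v,\sigma)$. As in [18], the transitions of positive probability form a strongly connected graph, and the initial distribution $\pi$ is stationary. We write $P_M$ for the distribution generated from $\pi$, and $P_v$ for the one generated from $v$.

The automaton is *suffix labeled* if its states are distinct strings and $\tau(v,\sigma)$ is always a suffix of $v\sigma$. Its *memory length* $L$ is the length of the longest state. It is a PSA if, in addition, no state is a suffix of another.

**Definition.** A suffix labeled automaton is a **reset automaton** if $\mathsf e\in Q$ and $\tau(v,\sigma)\in\{v\sigma,\mathsf e\}$ for every transition. Its **words** are the strings $v\sigma$ with $\tau(v,\sigma)=\mathsf e$.

The words form a prefix code, and the states are their proper prefixes. Hence $L<|Q|$. The expected word length is $1/\pi(\mathsf e)$, and
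$$\pi(v)=\pi(\mathsf e)P_{\mathsf e}(v)\qquad\text{for every } v\in Q. \tag{1}$$
By a *Huffman code* we mean a binary prefix code of minimum expected length. The fair coin is a balanced reset automaton with one state.

**LEMMA 1** *Start a reset automaton $M$ from any distribution on its states. Discard a number of initial symbols chosen uniformly from $\{0,\dots,T-1\}$. The remaining text is within variation distance $(L+1)/T$ of $P_M$.*

**Proof:** The automaton reaches $\mathsf e$ within $L+1$ steps. So for each $0\le i\le T-L-2$, the remaining text starts exactly $i$ symbols after the first visit to $\mathsf e$ with probability $1/T$. Given this event, its distribution does not depend on the initial state. The same holds for the initial distribution $\pi$, for which the remaining text has distribution $P_M$. ∎

## 3. The Learning Model

Following [18], a hypothesis $\hat P$ is **$\epsilon$-good** for $M$ if
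$$\tfrac1N D_{KL}[P_M^N\|\hat P^N]\le\epsilon\qquad\text{for every } N>0 .$$
The learner receives $0<\epsilon,\delta<1$, a bound $n$ on the number of states, and a bound $L$ on the memory length. It may request independent strings from $P_M$, of lengths that it chooses. With probability at least $1-\delta$ it must output an $\epsilon$-good hypothesis.

The hypothesis can be any program that computes $\hat P(x)$. We say that the learner runs in time $t$ if it halts within $t$ steps and its program takes time $t\cdot\mathrm{poly}(|x|)$. We omit the rounding errors of real arithmetic, which can be made exponentially small.

The lower bound rests on learning parity with noise over $\mathbb F_p$, denoted $\mathrm{LPN}_p$ (see [13]). The dimension $d$ is a power of two. An *example for* $s\in\mathbb F_p^d$ is a pair $(A,\langle A,s\rangle+\nu)$. Here $A$ is uniform in $\mathbb F_p^d$, and $\nu$ is set to $0$ with probability $1/2$ and is otherwise uniform in $\mathbb F_p$.

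An algorithm *solves* $\mathrm{LPN}_p$ if, for all large $d$ and every $s$, it distinguishes a source of examples for $s$ from a source of uniform pairs with advantage at least $1/2$. The best known algorithms are variants of [6] and take time $2^{d^{1-o(1)}}$.

## 4. Emulation of Noisy Linear Equations by Reset Automata

Fix an integer $c\ge6$ and a prime $p$ with $2^c<p\le\sqrt{\log d}$. Set
$$H=d^{\,c+1},\qquad h=\log H,\qquad \eta=\frac1{100c}.$$
All estimates are for large $d$, uniformly in $c$, $p$ and the secret $s\in\mathbb F_p^d$.

The text is built from *atoms* of three kinds, which together form a complete binary prefix code. Each atom updates a counter $q\in\mathbb F_p$.

| Kind | Form | Probability of the kind | Update |
|---|---|---|---|
| filler | $1^r0$, with $0\le r<h$ | $1-H^{-1}$ | $q\leftarrow q+1$ |
| data | $1^r0\,i\,z$, with $h\le r<2h$ | $H^{-1}-H^{-2}$ | $q\leftarrow q+zs_i$ |
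| output | $1^{2h}y$ | $H^{-2}$ | $q\leftarrow 2q$ |

Here $i$ is an index of $\log d$ bits, and $z$ and $y$ are single bits. Every bit is fair except $y$, which depends on the counter before the update:
$$\Pr[y\mid q]=\tfrac12\bigl(1+\eta(-1)^y\cos(2\pi q/p)\bigr). \tag{2}$$

A word begins with $q=0$. It ends with the first atom after which $q=0$, or with its $c$-th non-filler atom, whichever comes first. If $q\ne0$ at the end of the word, we say that the reset is *forced*. Any $p$ consecutive fillers take the counter through $0$, so a word has at most $c(p+1)$ atoms. Let $M_s$ be the reset automaton that generates these words.

An unforced reset loses nothing, since the counter is $0$ when it happens. Forced resets are very rare. The counter therefore behaves as if it were never erased, and between two output atoms it usually accumulates a random linear function of $s$.

The difficulty is that output atoms sometimes occur close together, and might then reveal a short combination of the coordinates of $s$. Doubling the counter prevents this. If $k$ output bits $y_j$ are generated at counter values $q_j$, then
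$$\prod_{j=0}^{k-1}\Bigl(1+\eta(-1)^{y_j}\cos\frac{2\pi q_j}p\Bigr)=1+\sum_{\xi\ne0}\Bigl(\frac\eta2\Bigr)^{|\xi|}(-1)^{\xi\cdot y}\cos\Bigl(\frac{2\pi}p\sum_j\xi_jq_j\Bigr), \tag{3}$$
where $\xi\in\{0,\pm1\}^k$ and $|\xi|$ counts the nonzero entries. For $k\le c$ and $\xi\ne0$,
$$m_\xi:=\sum_j\xi_j2^j\not\equiv0\pmod p, \tag{4}$$
because $0<|m_\xi|<2^c<p$. So every correlation among at most $c$ consecutive output bits remains masked by the earlier value of the counter.

The next two lemmas make this precise. They are proved in Appendix A.

**LEMMA 2** *For every $s$:*

1. *$M_s$ is balanced, has at most $H$ states, and has memory length less than $\log^2H$.*
2. *Some set $E\subseteq\{0,1\}^{H^3}$ has probability $1-o(1)$ under $M_s$ and $o(1)$ under the fair coin.*
3. *$|P_{M_s}(x)-2^{-|x|}|\le H^{3-c/2}$ for every string $x$.*

**LEMMA 3** *There is an algorithm that reads pairs in $\mathbb F_p^d\times\mathbb F_p$ and writes $m$ bits in time $\mathrm{poly}(m,d)$, with the following properties.*

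1. *Given examples for $s$, its output is within variation distance $3mH^{-c/2}$ of the text generated by $M_s$ from some distribution on its states.*
2. *Given uniform pairs, its output is within the same distance of the fair coin.*

## 5. The Lower Bounds

**THEOREM 1** *Consider learning balanced reset automata with at most $n$ states and memory length at most $\log^2n$, with $\epsilon=n^{-4}$ and $\delta=1/10$.*

1. *If this can be done in polynomial time, then $\mathrm{LPN}_p$ can be solved in polynomial time for every sufficiently large fixed prime $p$.*
2. *If it can be done in time $(n/\epsilon)^{o(\log\log n)}$, then $\mathrm{LPN}_p$ can be solved in time $d^{O((\log\log d)^2)}$, where $p$ is the largest prime not exceeding $\sqrt{\log d}$.*

**Proof:** Suppose the learner runs in time $(n/\epsilon)^a$, where $a\ge1$. We choose parameters with $c\ge20a+4$. For the first claim, take $c=\lceil20a+4\rceil$ and any fixed prime $p>2^c$. For the second, take $c=\lfloor\log p\rfloor$. This is $\Theta(\log\log H)$, so the inequality holds for large $d$.

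Run the learner with $n=H$ and $\epsilon=H^{-4}$, stopping it after $t=\lceil H^{5a}\rceil$ steps. It reads at most $t$ strings, each of length at most $t$. Let $T=tH$. To produce a string, apply Lemma 3 with $m=T+t$, and discard a uniformly chosen number of initial bits smaller than $T$.

By Lemmas 1 and 3, the whole sample is within variation distance
$$t\Bigl(3(T+t)H^{-c/2}+\frac{\log^2H}T\Bigr)\le6t^2H^{1-c/2}+\frac{\log^2H}H=o(1)$$
of a genuine sample. The genuine sample comes from $M_s$ if the pairs are examples for $s$, and from the fair coin if they are uniform. Both are legal targets. So in either case, with probability at least $0.9-o(1)$, the hypothesis $\hat P$ has divergence at most $1/H$ from the target on strings of length $N=H^3$. Its variation distance from the target is then $o(1)$.

Now draw $x$ uniformly from $\{0,1\}^N$, and accept if $\hat P(x)\ge2^{-N-1}$. If $\hat P$ is close to the fair coin, we accept with probability $1-o(1)$. If $\hat P$ is close to $P_{M_s}$, let $E$ be the set from Lemma 2. We then accept with probability at most
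$$\Pr[x\in E]+2\hat P(\{0,1\}^N\setminus E)=o(1).$$
The advantage is at least $0.8-o(1)$. The running time is $\mathrm{poly}(t,H)\le H^{O(c)}=d^{O(c^2)}$, which gives both claims. ∎

**THEOREM 2** *For infinitely many $n$ there is a balanced reset automaton $M$ with at most $n$ states such that*
$$|P_M(x)-2^{-|x|}|\le n^{-\Omega(\log\log n)}\qquad\text{for every string } x,$$
*and no hypothesis is $n^{-4}$-good for both $M$ and the fair coin.*

**Proof:** Choose $p$ and $c$ as in the second claim of Theorem 1, and take $M=M_s$ and $n=H$. The estimate is the third claim of Lemma 2. A hypothesis that is $H^{-4}$-good for both sources would be within variation distance $o(1)$ of both at length $H^3$. This contradicts the second claim of that lemma. ∎

## 6. The Learning Algorithm

The running time of the algorithm depends on one further parameter. Call $x\in\Sigma^\ell$ *regular* if it is not a suffix of any state.

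**Definition.** A reset automaton has **span** $\ell$ if, from every state, the next $\ell$ symbols form a regular string with probability at least $1-1/(100\ell)$.

Every $\ell>L$ is a span, so we may assume $\ell\le n$. At most $n$ strings of a given length are not regular. Hence, if no next symbol probability exceeds $1-\gamma_0$, then $\min\{n,\lceil\gamma_0^{-1}\ln(100n^2)\rceil\}$ is a span.

The algorithm tries to simulate a sample that begins at a word boundary. There may be no likely string after which a boundary is certain. We therefore use a *signed combination* of a few strings, which is short enough to be found by exhaustive search. Set
$$Z=\frac{2n|\Sigma|}\epsilon,\qquad\zeta=Z^{-10},\qquad N=\Bigl\lceil\frac{2\ln(2n)}\epsilon\Bigr\rceil,\qquad N'=n+N,\qquad G=N\ln\frac{|\Sigma|}\zeta .$$

A *probe of size $D$* consists of strings $u_0,\dots,u_\ell$ with $|\Sigma|^{|u_i|}\le D$, and coefficients $\lambda_0,\dots,\lambda_\ell$ with $\sum_i|\lambda_i|\le D$. The coefficients are integer multiples of $\zeta/(2\ell+2)$. The probe is *accurate* if
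$$\sum_{x\in\Sigma^{N'}}\Bigl|\sum_i\lambda_iP_M(u_ix)-P_{\mathsf e}(x)\Bigr|\le\zeta. \tag{5}$$
The value of $D$ is set in Lemma 4.

A probe is used to estimate the mean under $P_{\mathsf e}$ of a function $f:\Sigma^{N'}\to[0,1]$. For a sample string, add up $\lambda_if(x)$ over the pairs $(i,x)$ such that the string begins with $u_ix$. Average this sum over fresh sample strings, and clip the result to $[0,1]$.

We use enough strings so that, with probability $1-\delta/2$, every average computed in the run is within $\zeta$ of its expectation. Call such a run *typical*. In a typical run, every estimate made with an accurate probe has error at most $2\zeta$. Functions with range $[0,G]$ are rescaled, giving error at most $2\zeta G$. We write $\tilde P(v)$ for the estimate of $P_{\mathsf e}(v)$.

**Algorithm Learn-Reset**

1. For every probe of size $D$, do the following.

   (A) Start with $V=\{\mathsf e\}$. For each $v$ placed in $V$ and each $\sigma$ with $|v\sigma|<n$, add $v\sigma$ to $V$ if $\tilde P(v\sigma)\ge4\zeta$. Abandon the probe if $|V|$ exceeds $n/\zeta$.

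   (B) For $v\in V$, let $\hat\gamma_v$ be the distribution on $\Sigma$ proportional to $\tilde P(v\sigma)+2\zeta$.

   (C) Let $\hat P_v^0(\mathsf e)=1$. For $t=1,\dots,N$, and for each $v\in V$ and $\sigma\in\Sigma$, choose $v'\in V$ to minimize the estimate of
   $$\sum_{x\in\Sigma^{t-1}}P_{\mathsf e}(v\sigma x)\ln\frac1{\hat P_{v'}^{t-1}(x)},$$
   and set $\hat P_v^t(\sigma x)=\hat\gamma_v(\sigma)\hat P_{v'}^{t-1}(x)$.

2. Collect the distributions $\hat P_v^N$ from all the probes, and let $K$ be their number. Among their mixtures with all weights at least $\epsilon/(16K)$, find one whose expected log-loss under $P_M^N$ is within $\epsilon/4$ of the minimum.

3. Output the process that generates independent blocks of length $N$ from this mixture.

Step (B) ensures that $\hat\gamma_v(\sigma)\ge\zeta/|\Sigma|$. So the logarithms in Step (C) lie in $[0,G]$.

## 7. Analysis of the Learning Algorithm

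**THEOREM 3** *Given a bound $n$ on the number of states and a span $\ell\le n$ of the target reset automaton,* Learn-Reset *outputs an $\epsilon$-good hypothesis with probability at least $1-\delta$. Its running time is*
$$\exp\bigl(O(\ell^4\log^2(n|\Sigma|/\epsilon))\bigr)\cdot\mathrm{polylog}(2/\delta).$$
*In particular, one may take $\ell=L+1$. If the next symbol probabilities are at most a known constant smaller than 1, one may take $\ell=O(\log n)$.*

The proof has two parts. We first show that an accurate probe exists, and then that one accurate probe suffices.

**LEMMA 4** *There is an accurate probe of size $D=\exp(O(\ell^3\log^2Z))$.*

Lemma 4 is proved in Appendix B. The idea is that after some long history, the future looks as it does at a word boundary. That history is too unlikely to be observed. We show, however, that the posterior distribution on the states after a typical long history is close to a signed combination of the posteriors after short ones.

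**LEMMA 5** *In a typical run, an accurate probe is not abandoned, and some mixture $\bar P$ of the distributions $\hat P_v^N$ that it produces satisfies $D_{KL}[P_M^N\|\bar P]\le\epsilon/8$.*

**Proof:** Every $v\in V$ has $P_{\mathsf e}(v)\ge2\zeta$, so $|V|\le n/(2\zeta)$. For a state $v\in Q$, let
$$\Delta_t(v)=\min_{v'\in V}D_{KL}[P_v^t\|\hat P_{v'}^t]\le G .$$
If $v\notin V$, then $\pi(v)\le P_{\mathsf e}(v)<6\zeta$, and so $\pi(v)\Delta_t(v)\le6\zeta G$.

Suppose $v\in V$. Reading $v$ from $\mathsf e$ leads to the state $v$, so Step (B) gives
$$\gamma(v,\sigma)/\hat\gamma_v(\sigma)\le1+4\zeta|\Sigma|/P_{\mathsf e}(v).$$
Each choice in Step (C) is optimal to within $4\zeta G$. Apply the chain rule to $D_{KL}[P_v^t\|\hat P_v^t]$ and use (1). This gives
$$\pi(v)\Delta_t(v)\le4\zeta|\Sigma|(1+G)+\sum_\sigma\pi(v)\gamma(v,\sigma)\Delta_{t-1}(\tau(v,\sigma)).$$
Summing over the states and using stationarity,
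$$\sum_v\pi(v)\Delta_t(v)\le\sum_v\pi(v)\Delta_{t-1}(v)+8n|\Sigma|\zeta G .$$
Since $Z\ge4$, $N\le Z$ and $G\le11Z^2$, we obtain $\sum_v\pi(v)\Delta_N(v)\le44Z^{-6}\epsilon\le\epsilon/8$. Give weight $\pi(v)$ to a distribution attaining $\Delta_N(v)$. The claim follows from the joint convexity of $D_{KL}$. ∎

**Proof of Theorem 3:** Assume that the run is typical. By Lemmas 4 and 5, some mixture in Step 2 would have divergence at most $\epsilon/8$ if its weights were unrestricted. The lower bound on the weights adds at most $-\ln(1-\epsilon/16)\le\epsilon/8$.

The log-loss is convex in the weights, and its partial derivatives have magnitude at most $16K/\epsilon$. For a convex loss on a convex subset of the simplex, with sample gradients of norm at most $\Gamma$, averaged projected stochastic gradient descent reaches excess loss $\epsilon/4$ with probability $1-\delta/2$ using $\mathrm{poly}(\Gamma/\epsilon,\log(2/\delta))$ samples [17]. This implements Step 2. The resulting mixture has divergence at most $\epsilon/2$ from $P_M^N$, and the same bound holds for every shorter prefix.

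Consider strings of any length $m$. They consist of $k=\lceil m/N\rceil$ blocks, the last possibly incomplete. The divergence of the hypothesis is the sum of the divergences of the blocks, plus the mutual information of each block with the blocks before it. Each mutual information is at most $\ln n$, because the past and the future are independent given the state. The total is at most
$$k\epsilon/2+(k-1)\ln n\le m\epsilon .$$

Finally, there are $(D/\zeta)^{O(\ell)}$ probes, and each needs $\mathrm{poly}(Z)$ estimates. By Hoeffding's inequality, $\mathrm{poly}(D/\zeta)\log(2/\delta)$ strings per estimate make the run typical with probability $1-\delta/2$. This gives the stated running time. ∎

**Remark.** Theorem 3 depends on the automaton forgetting everything. Take the noisy parity automaton of [15], and tag each bit with its position. Let it remember the last symbol when the running parity is 0, and the last two symbols when it is 1. The result is suffix labeled, with $L=2$ and an alphabet of size $O(d)$. So extending Theorem 3, with $\ell=L+1$, to all suffix labeled automata would solve $\mathrm{LPN}_2$ in quasi-polynomial time.

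## References

1. Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.
2. B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *CRYPTO*, 2009.
3. J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *NIPS*, 2003.
4. M. Berlinkov and M. Szykuła. Algebraic synchronization criterion and computing reset words. *Information Sciences*, 369, 2016.
5. J. Berstel, D. Perrin, and C. Reutenauer. *Codes and Automata*. Cambridge University Press, 2010.
6. A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50(4), 2003.
7. A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *Journal of Machine Learning Research*, 5:473–497, 2004.
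8. A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.
9. A. S. Fraenkel and S. T. Klein. Complexity aspects of guessing prefix codes. *Algorithmica*, 12, 1994.
10. D. W. Gillman, M. Mohtashemi, and R. L. Rivest. On breaking a Huffman code. *IEEE Trans. Inform. Theory*, 42(3), 1996.
11. Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454, 2024.
12. D. Hsu, S. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *Journal of Computer and System Sciences*, 78(5), 2012.
13. Y. Ishai, M. Prabhakaran, and A. Sahai. Secure arithmetic computation with no honest majority. In *TCC*, 2009.
14. V. Kastreva, P. Whittington, D. Komm, and T. Pimentel. Tokenisation is not in APX. arXiv:2611.34938, 2026.
15. M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. E. Schapire, and L. Sellie. On the learnability of discrete distributions. In *STOC*, 1994.
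16. A. Liu and A. Moitra. Model stealing for any low-rank language model. In *STOC*, 2025.
17. A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.
18. D. Ron, Y. Singer, and N. Tishby. The power of amnesia: Learning probabilistic automata with variable memory length. *Machine Learning*, 25:117–149, 1996.
19. V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory. In *STOC*, 2018.
20. N. F. Travers and J. P. Crutchfield. Asymptotic synchronization for finite-state sources. *Journal of Statistical Physics*, 145, 2011.

## Appendix A. Proofs of Lemmas 2 and 3

The *free process* generates atoms as in Section 4, but never forces a reset. Its state is a pair $(q,w)$, where $w$ is the unfinished atom. Started from $(q,w)$ with $0\le q<p$, it can be coupled to agree with $M_s$, started from the state $0^qw$, until the first forced reset.

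A forced reset requires at least $c-1$ non-fillers among $c(p+1)$ consecutive fresh atoms. The kinds of the atoms are independent. Hence
$$\Pr[\text{a forced reset within } m\text{ atoms}]\le m\,2^{c(p+1)}H^{1-c}\le mH^{2-c}. \tag{A.1}$$

**Proof of Lemma 2:**

*First claim.* An atom has at most $3h$ bits, so a word has at most $3hc(p+1)\le h^2$ bits. A word is determined by at most $c(p+1)$ run lengths and at most $c$ payloads, each payload having at most $2d$ values. The number of states is therefore at most
$$h^2(2h+1)^{c(p+1)}(2d)^c=d^{\,c+o(1)}\le H .$$

The next symbol probabilities lie in $[0.49,0.51]$ by (2). A word $w$ has at most $c$ biased bits, so its probability $p_w$ satisfies $0.99\le2^{|w|}p_w\le1.02$. It follows that $k=|w|$ minimizes $p_wk+\frac32\,2^{-k}$ over the integers. Let $k_w$ be the lengths in any other prefix code. Our code satisfies Kraft's inequality with equality, so summing over $w$ gives
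$$\sum_wp_w|w|+\tfrac32\le\sum_wp_wk_w+\tfrac32\sum_w2^{-k_w}\le\sum_wp_wk_w+\tfrac32 .$$
Thus the words form a Huffman code.

*Second claim.* For each state $v$, run $M_s$ from $v$ on the given string. Let $S_v$ be the sum of $(-1)^y\cos(2\pi q/p)$ over the first $d$ output bits of this run, or over all of them if there are fewer. Let $E$ be the event that $S_v\ge\eta d/(2p^2)$ for some $v$.

Under the fair coin each term has conditional mean zero. By Azuma's inequality, $E$ has probability at most $H\exp(-\eta^2d/(8p^4))=o(1)$.

Under $M_s$, take $v$ to be the true initial state. The string contains at least $H^3/(3h)-2$ fresh atoms, each of which is an output with probability $H^{-2}$. So it contains $d$ output bits with probability $1-o(1)$. Since $p$ is odd, $|\cos(2\pi q/p)|\ge\sin(\pi/(2p))\ge1/p$. Each term therefore has conditional mean at least $\eta/p^2$, and Azuma's inequality shows that $E$ has probability $1-o(1)$.

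*Third claim.* If $|x|>H$, both probabilities are at most $0.51^H$, so assume $|x|\le H$. Every atom permutes the values of the counter, and the bit $y$ does not affect the next state. The free process therefore has a stationary distribution in which $q$ is uniform and independent of $w$. Let $F$ be the distribution of the resulting text.

Given $w$, the division of $x$ into atoms is determined. Suppose it contains $k$ output bits. The counter values at these bits are $q_j=2^jq+\kappa_j$, where $\kappa_j$ does not depend on $q$. So $F(x\mid w)$ equals $2^{-|x|}$ times the average of (3) over $q$.

If $k\le c$, this average is 1 by (4). If $k>c$, then $|x|\ge2h(k-1)$, and both $F(x\mid w)$ and $2^{-|x|}$ are at most $1.01^kH^{-2(k-1)}\le H^{-c}$. Hence $|F(x)-2^{-|x|}|\le H^{-c}$.

Now start $M_s$ from $0^qw$, and discard the same random prefix from both processes, as in Lemma 1 with $T=\lceil H^{c/2}\rceil$. This does not change $F$. By (A.1),
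$$|P_{M_s}(x)-F(x)|\le(T+H)H^{2-c}+h^2/T .$$
The two errors sum to at most $H^{3-c/2}$. ∎

**Proof of Lemma 3:** We simulate $m$ atoms of the free process and write their first $m$ bits. The initial counter is $\langle x_0,s\rangle$, where $x_0$ is uniform in $\mathbb F_p^d$.

*Segments and clusters.* The output atoms divide the text into *segments*. The *vector* of a segment is the sum of $z\mathbf e_i$ over its data atoms, where $\mathbf e_i$ is the $i$-th unit vector. A segment is *long* if every index occurs in at least $d$ of its data atoms, and *short* otherwise.

A non-filler is an output with probability $1/H$. So a segment has fewer than $2d^2$ data atoms with probability at most $2d^2/H$. By a Chernoff bound, it is short with probability at most $2d^2/H+de^{-d/4}\le H^{-1/2}$, independently of the other segments.

Group the output atoms into *clusters*. A new cluster begins at the first output, and at every later output that ends a long segment. A cluster with more than $c$ outputs requires $c$ consecutive short segments. This has probability at most $mH^{-c/2}$, and in that case the algorithm writes an arbitrary string.

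The *fresh vector* of the first cluster is $x_0$. The fresh vector of any other cluster is the vector of the long segment preceding it. A sum of at least $d$ fair bits is within variation distance $pe^{-d/p^2}$ of uniform modulo $p$. We may therefore draw each fresh vector uniformly, and then draw the bits $z$ of its segment conditioned on that vector. This conditional sampling is a dynamic program in each coordinate. The change costs at most $mdp\,e^{-d/p^2}\le mH^{-c/2}$ in variation distance.

*Generating a cluster.* The algorithm first draws everything except the output bits, the fresh vectors, and the bits $z$ that make up those vectors. None of this depends on $s$. It then completes the clusters in order.

At the $k\le c$ outputs of the current cluster, the counter has the values
$$q_j=\langle2^jX+Y_j,\,s\rangle+\kappa_j,\qquad0\le j<k .$$
Here $Y_j$ and $\kappa_j$ are already known, and $X$ is the fresh vector plus a known vector. We must sample $(X,y)$ with density (3) relative to the uniform distribution. Put $Y_\xi=\sum_j\xi_jY_j$ and $\kappa_\xi=\sum_j\xi_j\kappa_j$.

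Select each $\xi\ne0$ with probability $2(\eta/2)^{|\xi|}$. These probabilities sum to $2((1+\eta)^k-1)<1$. With the remaining probability, draw $(X,y)$ uniformly. If $\xi$ is selected, read a new pair $(A,\beta)$ and set
$$X=m_\xi^{-1}(A-Y_\xi),$$
which is possible by (4). Then draw $y\in\{0,1\}^k$ with density
$$1+(-1)^{\xi\cdot y}\cos\bigl(2\pi(\beta+\kappa_\xi)/p\bigr).$$
This is a density because $\xi\ne0$.

Suppose the pair is an example for $s$. Then $X$ is uniform, and $\beta+\kappa_\xi=\sum_j\xi_jq_j+\nu$. Averaging over $\nu$, the density of $(X,y)$ given $\xi$ is
$$1+\tfrac12(-1)^{\xi\cdot y}\cos\Bigl(\frac{2\pi}p\sum_j\xi_jq_j\Bigr).$$
Averaging over the selection of $\xi$ gives exactly (3). If instead the pair is uniform, then $(X,y)$ is uniform. We are then simulating the process with $\eta=0$, which is the fair coin.

The only errors come from large clusters, from making the fresh vectors uniform, and from (A.1). Each is at most $mH^{-c/2}$. ∎

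## Appendix B. Existence of an Accurate Probe

Let $W_x$ be the $Q\times Q$ matrix whose $(v,v')$ entry is the probability of generating $x$ from $v$ and ending in $v'$. For every row vector $w$ and every length $k$,
$$\sum_{x\in\Sigma^k}\|wW_x\|_1\le\|w\|_1. \tag{B.1}$$
The *posterior* after the history $u$ is $\pi W_u/P_M(u)$. For a vector $w$, write $P_w=\sum_vw(v)P_v$.

A walk that generates a regular string $x$ must reset along the way, so it ends in a proper suffix of $x$. This has three consequences. First, $W_x$ has at most $\ell$ nonzero columns. Second, the expected word length is at most $\ell/0.99$, so $\pi(\mathsf e)\ge1/(2\ell)$. Third, suppose that $yx$ is generated from any state, with $|y|=|x|=\ell$. Then for every $E\subseteq\Sigma^\ell$,
$$\Pr[y\text{ is regular and } x\in E]\le2\ell\,P_M(E). \tag{B.2}$$
To see this, condition on the time of the first reset. Then use $P_{\mathsf e}\le P_M/\pi(\mathsf e)$ and the shift invariance of $P_M$.

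We divide the text into *rounds* of $2\ell$ symbols.

**LEMMA 6** *There is an integer $1\le t\le Z^{O(1)}$ with the following property. Let $v$ be the state and $b$ the posterior after $t$ rounds. Then $\|P_v^{N'}-P_b^{N'}\|_1\le\zeta/4$ with probability at least $1-1/(10\ell)$.*

**Proof:** Let $\iota=\zeta^2/(320\ell)$. For $k=1,\dots,\lceil\ln(2n)/\iota\rceil$, consider the $N'$ symbols that follow round $kN'$. These windows are disjoint. By the chain rule, their mutual informations with the initial state, each conditioned on all earlier symbols, sum to at most $\ln n$. So one of them is at most $\iota$. Let $t$ be the corresponding round.

The state $v$ is a function of the initial state and the earlier symbols. Hence its conditional mutual information with the window is also at most $\iota$. This information equals $\mathbb E\,D_{KL}[P_v^{N'}\|P_b^{N'}]$. The claim follows from the inequalities of Pinsker and Markov. ∎

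Fix this $t$, and set
$$B=\ell\,|\Sigma|^{2\ell}(160\,\ell t/\zeta)^2,\qquad\theta=\sqrt{\ell/B},\qquad g=\lceil\log(40\ell t)\rceil,\qquad J=2400\ell^2g+2 .$$
For $j\ge0$, define the vectors of *level* $j$ by
$$\mathcal K_j=\Bigl\{\sum_{|u|\le2\ell j}\lambda_u\,\pi W_u\ :\ \sum_u|\lambda_u|\le B^j\Bigr\}.$$
These sets are convex and symmetric. They satisfy $B\mathcal K_j\subseteq\mathcal K_{j+1}$, and $\mathcal K_jW_x\subseteq\mathcal K_{j+1}$ for $x\in\Sigma^\ell$.

Updating the posterior raises its level by one. We shall show that the level can usually be lowered again. For a regular $x$, call $j\ge2$ *stable for $x$* if every $w\in\mathcal K_{j+1}W_x$ with $\|w\|_1\le2$ is within $L_1$ distance $\theta$ of $\mathcal K_{j-2}W_x$.

**LEMMA 7** *For each regular $x$, at most $12\ell$ levels $j\ge2$ are not stable.*

**Proof:** Otherwise there are $k=3\ell+1$ unstable levels $j_1<\dots<j_k$ that are congruent modulo 4. Let $w_i$ witness that $j_i$ is unstable. Since $W_x$ has at most $\ell$ nonzero columns, we may regard these vectors as elements of $\mathbb R^\ell$. For $r<i$ we have $Bw_r\in\mathcal K_{j_i-2}W_x$.

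Let $C_i=B^{-2}I+\sum_{r\le i}w_r^\top w_r$. Fix $i$, and put $z=w_iC_{i-1}^{-1}$ and $\mu=\langle z,w_i\rangle$. Then
$$w_i=B^{-2}z+\sum_{r<i}\langle z,w_r\rangle w_r,\qquad\mu=B^{-2}\|z\|_2^2+\sum_{r<i}\langle z,w_r\rangle^2 .$$
If $\mu\le B$, then $\|B^{-2}z\|_1\le\theta$ and $\sum_{r<i}|\langle z,w_r\rangle|\le\sqrt{kB}\le B$. This puts $w_i$ within $\theta$ of $\mathcal K_{j_i-2}W_x$, contrary to its choice.

Therefore $\det C_i=(1+\mu)\det C_{i-1}>B\det C_{i-1}$ for every $i$. It follows that
$$B^k<\det C_k/\det C_0\le(1+4kB^2)^\ell\le B^{3\ell},$$
a contradiction. ∎

**LEMMA 8** *With probability at least $1-1/(10\ell)$, the posterior after $t$ rounds is within $L_1$ distance $\zeta/4$ of $\mathcal K_JW_x$, where $x$ consists of the last $\ell$ symbols.*

**Proof:** We first define a level $j$ that evolves with the text, starting from 0. In a round that generates $yx$, with $|y|=|x|=\ell$, the level decreases by one if $x$ is regular, $j\ge2$, and $j$ is stable for $x$. Otherwise it increases by one.

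*The level stays below $J$.* Call $j\ge2$ *bad* if the regular strings for which it is unstable have probability more than $1/(200\ell)$ under $P_M$. By Lemma 7, fewer than $2400\ell^2$ levels are bad. So there are consecutive levels $a+1,\dots,a+g$ in $[2,J-1]$, none of which is bad.

At each of these levels, whatever the history, the probability of an increase is at most
$$\frac2{100\ell}+\frac{2\ell}{200\ell}\le0.03,$$
by the definition of span and (B.2). So at these levels $2^j$ does not increase in expectation. At lower levels it increases by at most $2^a$ per round. Stop the process when it reaches $a+g+1$. Markov's inequality shows that this happens within $t$ rounds with probability at most
$$(1+t2^a)/2^{a+g+1}\le t2^{-g}\le1/(40\ell).$$

*Tracking the posterior.* Alongside the posterior $b$, we maintain a vector $\hat b\in\mathcal K_j$. Initially $\hat b=b=\pi$. Suppose the next round generates $yx$, whose conditional probability given the history is $\rho$. Let
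$$b'=bW_{yx}/\rho,\qquad w=\hat bW_{yx}/\rho .$$
Then $b'$ is the new posterior. Declare *failure* if $\rho<1/B$ or $\|w-b'\|_1>\zeta/4$.

If there is no failure, then $\|w\|_1\le2$, and $w$ lies in both $\mathcal K_{j+1}W_x$ and $\mathcal K_{j+1}$. If the level increases, the new $\hat b$ is $w$. If it decreases, the new $\hat b$ is a vector of $\mathcal K_{j-2}W_x\subseteq\mathcal K_{j-1}$ within distance $\theta$ of $w$. Such a vector exists by stability.

The first kind of failure has total probability at most $t|\Sigma|^{2\ell}/B\le1/(40\ell)$. For the second kind, freeze the error $\|w-b'\|_1$ at the first failure. By (B.1), its expectation grows by at most $\theta$ per round. So the second kind has probability at most $4t\theta/\zeta\le1/(40\ell)$.

Outside these three events, the vector $w$ of round $t$ lies in $\mathcal K_JW_x$ and is within $\zeta/4$ of the posterior. ∎

**Proof of Lemma 4:** After $t$ rounds, the state is $\mathsf e$ with probability at least $1/(2\ell)$. The last $\ell$ symbols are not regular with probability at most $1/(100\ell)$. The conclusions of Lemmas 6 and 8 each fail with probability at most $1/(10\ell)$. So there is an outcome in which the state is $\mathsf e$ and none of these three things goes wrong.

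This outcome provides a regular string $x$ and a vector $w\in\mathcal K_JW_x$ with
$$\|P_w^{N'}-P_{\mathsf e}^{N'}\|_1\le\zeta/2 .$$
The set $\mathcal K_JW_x$ is the convex hull of the vectors $\pm B^J\pi W_{ux}$ with $|u|\le2\ell J$, and it has dimension at most $\ell$. By Carathéodory's theorem,
$$w=\sum_{i=0}^\ell\lambda_i\,\pi W_{u_i},\qquad\sum_i|\lambda_i|\le B^J,\qquad|u_i|\le2\ell J+\ell .$$
For every string $x'$ we then have $P_w(x')=\sum_i\lambda_iP_M(u_ix')$. Round each $\lambda_i$ toward zero to a multiple of $\zeta/(2\ell+2)$. This adds at most $\zeta/2$ to the error, and gives (5).

Finally, $J=O(\ell^2\log Z)$ and $\log B=O(\ell\log Z)$. The probe therefore has size $\exp(O(\ell^3\log^2Z))$. ∎
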